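# Reproducing RED with Analytic Priors: The Optimal Deterministic, Dimension-Free Exponent Is 4/7

Claude

*Autonomous unpublished manuscript*

**Abstract.** A faster version of *regularization by denoising (RED)* should return the image that RED would have returned. Existing accelerated rates promise only some stationary point: $\mathcal O(n^{-4/7})$ after $n$ score calls when the Hessian is Lipschitz, and $\tilde{\mathcal O}(n^{-3/5})$ for smoother priors. We determine the cost of the stronger requirement for conservative scores, normalized smoothness constants and unrestricted dimension. Every deterministic method needs $\Omega(\varepsilon^{-7/4})$ calls to approximate an $\varepsilon$-stationary point that RED can reach with score errors of size $\varepsilon$. This holds even at constant relative error, for entire objectives with dimension-free bounds on all derivatives of order at least two, and on instances where RED's answer is stable. The bound is attained up to logarithms. Keeping RED's reconstruction is therefore polynomially harder than finding a stationary point. The proof constructs a cubic gradient flow that generates the oscillations which stabilize its own saddles.

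## 1 Introduction

Iterative image reconstruction combines a model of the measurements with a prior. In RED [2], the prior enters through its score, which is computed by a denoiser. Each iteration evaluates a network, so the number of score calls is the natural measure of cost.

Renaud, Hermant, Wei and Sun [1] showed that restarted inertia (RISP) improves the gradient-norm rate of RED from $n^{-1/2}$ to $n^{-4/7}$. Their goal is speed at no loss of image quality. However, a small gradient does not identify the image when the objective is nonconvex, and they note that different methods may settle on different local solutions. Their priors are also much smoother than their analysis requires, since SoftPlus networks are analytic. With one more bounded derivative, stationary points can already be found at the rate $n^{-3/5}$, up to a logarithm [4].

This raises a question that stationarity bounds cannot answer. *Can the smoothness of the prior be used to beat $4/7$ while keeping RED's reconstruction?*

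**Contributions.** For deterministic methods with dimension-free guarantees, the answer is no.

- Theorem 1 gives an $\Omega(\varepsilon^{-7/4})$ lower bound for analytic objectives. It also covers randomized methods if the score is subject to arbitrarily small errors.
- Theorem 2 matches the bound up to a logarithmic factor.
- Proposition 1, the main technical step, constructs a cubic gradient flow that crosses an arbitrarily long chain of saddles in a fixed order. It tolerates perturbations whose size does not depend on the length of the chain.

## 2 Background

**Inverse problems.** We consider an objective $F=f+g$ on $\mathbb R^d$. The data-fidelity term $f$ is known, and the regularizer $g$ is accessed through its score $\mathsf S=-\nabla g$. A score call is thus equivalent to an evaluation of $\nabla F$.

**Regularization by denoising.** We normalize the gradient Lipschitz bound to $L=1$, use the step $1/L$, and start at $x^0=0$. An *$\varepsilon$-run* of RED is any sequence

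$$x^{k+1}=x^k-\big(\nabla f(x^k)-\mathsf S(x^k)\big)+e^k,\qquad \|e^k\|\le\varepsilon. \tag{1}$$

An *$\varepsilon$-reconstruction* is an iterate of some $\varepsilon$-run at which $\|\nabla F\|\le\varepsilon$. It inherits every property of RED's output that is robust to score errors of size $\varepsilon$. A method that seeks an $\varepsilon$-reconstruction may choose the errors in (1) to its advantage, so a lower bound cannot rest on sensitivity to tiny perturbations.

**Acceleration and its limits.** With a Lipschitz gradient and Hessian, $\mathcal O(\varepsilon^{-7/4})$ calls suffice to find an $\varepsilon$-stationary point [1, 3]. With a Lipschitz gradient and third derivative, the deterministic method of [4] needs $\mathcal O(\varepsilon^{-5/3}\log(1/\varepsilon))$ evaluations of $F$ and $\nabla F$. Zhou [6], building on [5], proved that both exponents are optimal. Because of the upper bound in [4], no argument based on stationarity alone can prove our result.

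## 3 A Self-Stabilizing Cubic Potential

We first describe the idea informally. The exponent $7/4$ comes from a chain of $\varepsilon^{-3/2}$ gates of width $\sqrt\varepsilon$, each of which costs $\varepsilon^{-1/4}$ calls. At this width, a very smooth function is essentially a cubic polynomial.

On a segment joining two critical points of a cubic at different heights, the curvature at the higher point is negative. Hence every gate that is waiting for its turn sits at a saddle, and a small error should tip it over and derail the chain. We prevent this by shaking the Hessian periodically.

For a symmetric $2\times2$ matrix $M$ and $\mathbf e_1=(1,0)^T$, let

$$\mathcal B[M]=\begin{pmatrix}1&\mathbf e_1^T\\ \mathbf e_1&-M\end{pmatrix}.$$

Each of these symmetric matrices has an eigenvalue at least $1$. Nevertheless, varying $M$ in time can produce a stable system.

**Lemma 1.** *There are a continuous periodic symmetric matrix $M(s)$ and constants $\theta\in(0,1/40]$ and $\lambda,A_0>0$ with the following property. If $s(t)$ is absolutely continuous and $|\dot s-1|\le18\theta$, then every solution of $\dot X=\mathcal B[M(s(t))]X$ satisfies $|X(t)|\le A_0e^{-\lambda(t-t')}|X(t')|$ for $t\ge t'$.*

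The proof is in Appendix B. A gradient flow has no external clock, so the gate that is currently opening must produce the oscillation for all the others.

Fix a small $\kappa\in(0,\theta^2)$. Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[\kappa/\theta,\theta]$, and zero outside $(\kappa,0.1)$. Put $\varphi(u)=\chi(u)M(\log u)$, extended by zero. By the Weierstrass theorem, there is a symmetric-matrix polynomial $Q(u)=\sum_{k=1}^DQ_ku^{k-1}$ with

$$\Big|Q(u)-\frac{\varphi(u)}{u^2(1-u)^2}\Big|\le\frac{\kappa}{300}\quad\text{on }[-3,4]. \tag{2}$$

The quotient is read as zero at $0$ and $1$, and $2\times2$ matrices carry the Frobenius norm.

Gate $j\in\{1,\dots,G\}$ has a position $u_j\in\mathbb R$, a stabilizer $b_j\in\mathbb R^2$, and generator variables $y_{j,1},\dots,y_{j,D}$. All gates share one symmetric $2\times2$ matrix $Z$. With the conventions $u_0=u_{G+1}=1$ and $y_{j,0}=1-u_j$, define

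$$\begin{aligned}
P={}&\sum_{j=1}^G\Big(\frac{u_j^3}{3}-\frac{u_j^2}{2}+\kappa u_j^3\Big)-\kappa\sum_{j=0}^{G}u_j^2u_{j+1}\\
&+\sum_{j=1}^G\Big(\tfrac12\, b_j^T(Z+\Lambda u_{j-1}I)\,b_j-u_j(1-u_j)\,b_{j,1}\Big)\\
&+\sum_{j=1}^G\sum_{k=1}^D\mu^{2k-1}\Big(\tfrac12y_{j,k}^2-u_jy_{j,k-1}y_{j,k}\Big)\\
&+\mu^{2D+1}\Big(\tfrac12|Z|^2-\sum_{j,k}y_{j,1}y_{j,k}\langle Q_k,Z\rangle\Big).
\end{aligned}\tag{3}$$

Here $\mu$ is small and $\Lambda$ is large. The first line makes each gate open the next. The second implements Lemma 1, and switches a stabilizer off when the preceding gate starts to move. The last two lines make $Z$ track $\sum_j\varphi(u_j)$.

We regard $P$ as a cubic polynomial in the Euclidean coordinates

$$z=(u,w),\qquad w=\big(b,\ (\mu^ky_{j,k})_{j,k},\ \mu^{D+1}Z\big).$$

For $0\le i\le G$, the *front* $z_i=(\mathbf 1_{\le i},0)$ is the state in which exactly the first $i$ gates are open.

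## 4 Theoretical Analysis

We state the complexity bounds first, and then the continuous-time result behind them.

### 4.1 The Cost of Reproducing RED

**Assumption 1.** The score is a gradient field, $\mathsf S=-\nabla g$.

**Assumption 2.** The maps $\nabla F$ and $\nabla^2F$ are $1$-Lipschitz, and $F(0)-\inf F\le1$.

These are the conditions used for RISP-GM in [1], with normalized constants. Under them, RED reaches an $\varepsilon$-reconstruction in $\mathcal O(\varepsilon^{-2})$ calls. Our lower bound survives a much stronger condition, in which $r\ge2$ is any fixed number.

**Assumption 3.** The objective extends to an entire function, and $\|\nabla^kF(x)\|\le k!\,r^{-k}$ for all $x\in\mathbb R^d$ and all $k\ge2$.

**Theorem 1.** *For every $r\ge2$ there are $c,C>0$ such that the following holds for $0<\varepsilon\le c$. Consider a deterministic method that makes at most $c\varepsilon^{-7/4}$ exact evaluations of $(F,\nabla F)$ and returns $\hat x$. There are a dimension $d\le C\varepsilon^{-7/4}$, an objective satisfying Assumptions 1–3, and a point $x^\star$ with $\|x^\star\|\ge c\varepsilon^{-1/4}$, such that:*

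*(i) every $\varepsilon$-reconstruction lies within $C\sqrt\varepsilon$ of $x^\star$, and so does every iterate with $k\ge C\varepsilon^{-2}$ of every $\varepsilon$-run;*

*(ii) $\|\hat x-x^\star\|\ge\frac34\|x^\star\|$.*

*Now fix any $\zeta>0$, and suppose that a call at $x$ returns only $\nabla F(x)$, with an adversarial error of norm at most $\zeta\|x\|$. Then the same conclusion holds for randomized methods, with probability at least $0.9$ in (ii), in a dimension depending on $r$, $\varepsilon$ and $\zeta$.*

The proof is in Appendix D. Part (i) says that RED has a stable answer. Part (ii) says that the method misses this answer by most of its norm. Taking $\varepsilon\asymp n^{-1/2}$ shows that computing the $n$-th RED iterate to relative error $1/2$ requires $\Omega(n^{7/8})$ calls in the same setting.

**Theorem 2.** *Under Assumptions 1 and 2, for $0<\varepsilon\le1/2$, a deterministic method returns an $\varepsilon$-reconstruction after $\mathcal O(\varepsilon^{-7/4}\log^{3/2}(1/\varepsilon))$ exact score calls, in every dimension.*

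The proof, in Appendix E, combines standard tools. Together with [4], the two theorems give a separation.

**Corollary 1.** *Under Assumptions 1–3 with fixed $r$, consider deterministic methods with access to $(F,\nabla F)$, in unrestricted dimension. The worst-case cost of an $\varepsilon$-reconstruction is $\tilde\Theta(\varepsilon^{-7/4})$. The cost of an $\varepsilon$-stationary point is $\tilde{\mathcal O}(\varepsilon^{-5/3})$.*

In particular, any such method that attains the rate $n^{-3/5}$ must, on some analytic priors, return an image far from RED's.

### 4.2 Continuous-Time Analysis

**Proposition 1.** *There are absolute constants $\kappa,\mu,\Lambda,\delta_0,A_1>0$ such that the following holds for every $G$ and every $T>0$. Let $z:[0,T]\to\mathbb R^{G(D+3)+3}$ be absolutely continuous, with $z(0)=0$ and $\|\dot z+\nabla P(z)\|\le\delta_0$ almost everywhere. Then for all $t\in[0,T]$:*

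*(a) $z(t)$ is within $A_1$ of some front;*

*(b) if $\|\nabla P(z(t))\|\le\delta_0$ or $t\ge A_1G$, then $z(t)$ is within $A_1$ of $z_G$.*

The proof is in Appendix C. The last gate waits near a saddle for a time proportional to $G$, so one would expect the tolerance $\delta_0$ to be exponentially small in $G$. It is in fact independent of $G$.

## 5 Conclusion

For deterministic, dimension-free methods, the exponent $4/7$ of RISP is the exact exponent for reproducing RED, and analyticity of the prior does not improve it.

These are worst-case results, and the constants are far from practical. The hard score is a general gradient field, as allowed in [1]; we do not claim that it is the score of an exact MMSE denoiser. That case, and randomized methods with an exact oracle, are not settled here.

## References

1. M. Renaud, J. Hermant, D. Wei, Y. Sun. Provably accelerated imaging with restarted inertia and score-based image priors. arXiv:2510.07470, 2025.
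2. Y. Romano, M. Elad, P. Milanfar. The little engine that could: Regularization by denoising (RED). *SIAM J. Imaging Sci.*, 2017.
3. H. Li, Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *JMLR*, 2023.
4. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.
5. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I and II. *Math. Program.*, 2020 and 2021.
6. D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
7. H. Zhang et al. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.
8. H. Zhou, M. Sugiyama, T. Suzuki. Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds. arXiv:2610.02791, 2026.
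9. D. Johnson, C. Papadimitriou, M. Yannakakis. How easy is local search? *J. Comput. Syst. Sci.*, 1988.
10. S. Du et al. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.
11. C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.
12. S. Meerkov. Principle of vibrational control: Theory and applications. *IEEE Trans. Autom. Control*, 1980.
13. M. Hochbruck, C. Lubich. On Krylov subspace approximations to the matrix exponential operator. *SIAM J. Numer. Anal.*, 1997.
14. A. Eftekhari, B. Vandereycken, G. Vilmart, K. Zygalakis. Explicit stabilised gradient descent for faster strongly convex optimisation. *BIT*, 2021.
15. S. Sachdeva, N. Vishnoi. Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.*, 2014.

# Appendix: Proofs

## A Extended Related Works

**Lower bounds.** Zero-chains and the rotation argument of Appendix D.3 follow [5]. Replacing a scalar gate by a path, with separate entry and readout, is Zhou's block-chain idea [6]. Randomized lower bounds for stationarity appear in [7, 8]. The distinction between any local optimum and the one reached by a prescribed algorithm is classical in discrete local search [9].

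**Saddles and vibration.** In [10], a chain of saddles slows gradient descent, and perturbations remove the slowdown [11]. Our chain must instead survive perturbations. Stabilization by periodic coefficients goes back to the Stephenson–Kapitza pendulum and is the subject of vibrational control [12]. The new ingredient here is an autonomous cubic gradient system that produces the vibration itself.

**Following gradient dynamics.** Theorem 2 uses polynomial approximation of linear dynamics, as in [13–15], together with a perturbation along negative curvature, as in [11].

## B Preliminaries

We use three classical facts.

- The norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal (Banach).
- The graph Laplacian of a path with $n$ vertices has norm at most $4$ and smallest positive eigenvalue at least $4/n^2$.
- For integers $j,K\ge1$, some polynomial of degree at most $K$ approximates $t^j$ on $[-1,1]$ within $2e^{-K^2/(2j)}$ [15].

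**Proof of Lemma 1.** Consider the propagators of $\dot X=\mathcal B[M(t)]X$ over finite intervals, for continuous symmetric $M$ vanishing at both endpoints. Their closure $\mathcal S$ is a semigroup.

Taking $M=0$ gives $\operatorname{diag}(\Gamma,1)\in\mathcal S$, where $\Gamma=\exp\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ is symmetric with positive entries. Short, strong pulses give $\operatorname{diag}(1,e^{-S})\in\mathcal S$ for every symmetric $S$. By closure, $\operatorname{diag}(1,\Pi)\in\mathcal S$ for every positive semidefinite $\Pi$.

Projecting successively onto the lines at angles $0,\pi/3,2\pi/3,0$ gives $\operatorname{diag}(-1/8,0)$. Hence $\operatorname{diag}(1,-k,0)\in\mathcal S$ for every $k>0$, and $\mathcal S$ contains

$$\operatorname{diag}(1,0,0)\,\operatorname{diag}(\Gamma,1)\,\operatorname{diag}(1,-k,0)\,\operatorname{diag}(\Gamma,1).$$

This matrix has rank at most one and trace $\Gamma_{11}^2-k\Gamma_{12}^2$. It is therefore nilpotent for $k=(\Gamma_{11}/\Gamma_{12})^2$. So some actual control has a propagator of spectral radius less than one. Extend that control periodically, and let $\Psi$ be the resulting propagator.

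The matrix $H(s)=\int_s^\infty\Psi(t,s)^T\Psi(t,s)\,dt$ is periodic, $C^1$ and positive definite, and it satisfies $H'+\mathcal B^TH+H\mathcal B=-I$. Choose $\theta\le1/40$ with $18\theta\max\|H'\|\le1/2$. Then $\frac{d}{dt}X^TH(s(t))X\le-\frac12|X|^2$, which proves the lemma. ∎

## C Analysis of the Cubic Flow

This section proves Proposition 1.

### C.1 Proof sketch

We use a continuity argument with four bounds. Assuming them, we show that the generator is accurate, that the gates open one at a time, and that the resulting oscillation holds the waiting gates in place. These facts improve all four bounds strictly.

### C.2 Notations

The letter $A$ denotes absolute constants, which may depend on the data of Lemma 1. Constants $A_\kappa$ may also depend on $\kappa$ and $Q$. Neither kind depends on $\mu$, $\Lambda$ or $G$.

We choose $\kappa$ small, then $\mu$ small, then $\Lambda$ large, and we set $\delta_0=\mu^{D+1}\Lambda^{-3}$. The norm $\|\cdot\|$ is the $\ell^2$ norm over gates. Differential inequalities hold almost everywhere.

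In the variables of (3), with $b_{G+1}=0$, the curve satisfies

$$\begin{aligned}
\dot u_j&=u_j(1-u_j)+\kappa(u_{j-1}^2+2u_ju_{j+1}-3u_j^2)+(1-2u_j)b_{j,1}-\tfrac\Lambda2|b_{j+1}|^2+\varrho_j+\omega,\\
\dot b_j&=u_j(1-u_j)\mathbf e_1-(Z+\Lambda u_{j-1}I)b_j+\omega,\\
\mu\dot y_{j,k}&=u_jy_{j,k-1}-y_{j,k}+\mu^2\varrho_{j,k}+\mu\omega,\\
\mu\dot Z&=\textstyle\sum_{j,k}y_{j,1}y_{j,k}Q_k-Z-\tfrac12\mu^{-2D-1}\sum_jb_jb_j^T+\mu\omega .
\end{aligned}\tag{4}$$

Each $\omega$ is the corresponding component of one error vector of norm at most $\Lambda^{-3}$. We write $\omega_j$ for the components belonging to gate $j$. The reaction terms are

$$\varrho_j=\mu(1-2u_j)y_{j,1}+\sum_{k\ge2}\mu^{2k-1}y_{j,k-1}y_{j,k},$$

$$\varrho_{j,k}=u_jy_{j,k+1}\mathbf 1_{k<D}+\mu^{2D-2k}\,\partial_{y_{j,k}}\sum_ly_{j,1}y_{j,l}\langle Q_l,Z\rangle .$$

Put $X_j=(u_j,b_j)$. Let $s_j$, $a_j$ and $t_j$ be the first times at which $|u_j|\ge\kappa/\Lambda$, $u_j\ge0.1$ and $u_j\ge0.9$, respectively. All three are zero for $j=0$, and a time that is not reached is $+\infty$.

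The four bounds are:

- **(H1)** $\min_i\|u-\mathbf 1_{\le i}\|\le3$.
- **(H2)** $\|b\|\le\Lambda^{-3/4}$, and $|b_j|\le\Lambda^{-3/4}\max(u_{j-1},1/\Lambda)$ for all $j$.
- **(H3)** $\|y_{\cdot,k}-u^k(1-u)\|\le1$ for all $k$, and $|Z-\sum_j\varphi(u_j)|\le\kappa$.
- **(H4)** For each $j$, $\|(X_l)_{l\ge j}\|\le\Lambda^{-2}$ at all times $t\le s_{j-1}$.

They hold strictly at time zero. It suffices to assume them on an interval $[0,T']$ and prove that they hold strictly there. All statements in C.3–C.6 are restricted to this interval.

### C.3 The generator is accurate

By (H1), $u_j\in[-3,4]$ and $\|u(1-u)\|\le12$. By (H3), $\|y\|+|Z|\le A_\kappa$.

The vector $(u_{j-1}^2+2u_ju_{j+1}-3u_j^2)_j$ has at most two nonzero entries at a front. Its norm is therefore at most $A$ under (H1). With (H2) and (4), this gives

$$\|\dot u-u(1-u)\|\le A\kappa,\qquad \|\dot u\|\le13. \tag{5}$$

Let $d_k=y_{\cdot,k}-u^k(1-u)$. Then $d_0=0$, $d_k(0)=0$, and

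$$\|\mu\dot d_k+d_k\|\le4\|d_{k-1}\|+A_\kappa\mu.$$

Induction on $k$ yields $\|d_k\|\le A_\kappa\mu$.

Next put $Z^*=\sum_ju_j^2(1-u_j)^2Q(u_j)$. By Cauchy–Schwarz, $|\dot Z^*|\le A_\kappa$ and $|\sum_{j,k}y_{j,1}y_{j,k}Q_k-Z^*|\le A_\kappa\mu$. The last equation of (4) then gives

$$|Z-Z^*|\le A_\kappa\mu+\mu^{-2D-1}\Lambda^{-3/2}<\kappa/2.$$

By (2), $|Z^*-\sum_j\varphi(u_j)|\le144\kappa/300$. **Thus (H3) is strict.**

We also need the reaction $\varrho_j$ to be small relative to $u_j$. Set $Y_j=\sum_{k\ge1}10^{-k}|y_{j,k}|$. Since $|u_j|\le4$, $|1-u_j|\le4$ and $|\varrho_{j,k}|\le A_\kappa Y_j$, we have

$$\mu\dot Y_j\le\tfrac12\big(|u_j|+|\omega_j|-Y_j\big).$$

Moreover $|\varrho_j|\le A_\kappa\mu Y_j\le\kappa Y_j$. Integrating and applying Minkowski's inequality gives, for every index set $I$,

$$\|\varrho_I(t)\|\le\kappa\Big(\sup_{[0,t]}\|u_I\|+\Lambda^{-3}\Big). \tag{6}$$

### C.4 Each gate opens in the right direction

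Call gate $j\ge1$ *regular* if the following hold, as far as the stated times are reached:

- $u_j(s_j)>0$;
- $\dot u_j\ge0.9\,u_j(1-u_j)$ on $[s_j,t_j]$;
- $u_j\ge0.9$ after $t_j$.

Gate $0$ is regular by convention. We assume that gate $j-1$ is regular and prove the same for gate $j$.

Write $v=u_{j-1}$. After $s_{j-1}$ we have $\dot v\ge0.8v$ as long as $v\le0.1$. Before $s_{j-1}$, (H4) gives $|X_j|\le\Lambda^{-2}$.

**Switching off the stabilizer.** Choose a constant $R=A_\kappa$ with $R\ge2\sup|Z|+10/\kappa$. Let $s'$ be the first time at which $v\ge R/\Lambda$. The phase between $s_{j-1}$ and $s'$ lasts at most $A_\kappa$.

By (H2), at all times,

$$\tfrac\Lambda2|b_{j+1}|^2\le\Lambda^{-1/2}\max(4|u_j|,\Lambda^{-2}). \tag{7}$$

During this phase, (4), (6) and (7) give $|\dot X_j|\le A_\kappa(\sup_{[0,t]}|X_j|+\Lambda^{-2})$. By Gronwall's inequality, we can fix $U_0=A_\kappa\Lambda^{-2}\ge\Lambda^{-2}$, independent of $j$, such that $|X_j|\le\kappa U_0$ on $[0,s']$. Define

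$$U(t)=\max\Big(U_0,\ \sup_{[0,t]}|u_j|\Big).$$

For $t\ge s'$ we have $\Lambda v-|Z|\ge\Lambda v/2\ge5/\kappa$, and hence

$$\tfrac{d}{dt}|b_j|\le-\tfrac12\Lambda v\,|b_j|+5U. \tag{8}$$

Since $U$ is nondecreasing, it follows that $|b_j|\le\kappa U$. Inserting this bound, (6) and (7) into (4) gives

$$|\dot u_j-u_j(1-u_j)-\kappa v^2|\le A\kappa U\qquad(t\ge s'). \tag{9}$$

**The sign of departure.** Let $s''$ be the first time $t\ge s'$ at which $u_j=U$. Before $s''$, the function $U$ can increase only where $u_j=-U$.

Fix a duration $\tau_\kappa$, chosen below independently of $\Lambda$. For large $\Lambda$ and $t=s'+\tau\le s''$ with $\tau\le\tau_\kappa$, (9) and the regularity of $v$ give

$$U\le U_0e^{1.1\tau},\qquad \dot u_j\ge\kappa v^2-1.1U,\qquad v\ge(R/\Lambda)e^{0.8\tau}.$$

Integrating,

$$u_j(t)\ge\frac{\kappa R^2}{1.6\,\Lambda^2}\big(e^{1.6\tau}-1\big)-U_0e^{1.1\tau}.$$

Choose $\tau_\kappa$ so that the right side exceeds $U_0e^{1.1\tau}$ at $\tau=\tau_\kappa$. Since $u_j\le U$, the phase between $s'$ and $s''$ lasts less than $\tau_\kappa$. In particular, $U\le A_\kappa\Lambda^{-2}<\kappa/\Lambda$ up to time $s''$.

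Whenever $U/2\le u_j\le0.9$, (9) gives $\dot u_j\ge0.9\,u_j(1-u_j)>0$. So $u_j$ increases and equals $U$ on $[s'',t_j]$, and there

$$|\dot u_j-u_j(1-u_j)-\kappa v^2|\le A\kappa u_j. \tag{10}$$

After $t_j$, (9) and $U\le4$ show that $\dot u_j>0$ whenever $u_j\in[0.8,0.9]$. Thus $u_j\ge0.9$ from then on, and gate $j$ is regular.

**Size relative to the preceding gate.** By (9) and the preceding paragraphs,

$$\dot U\le1.1U+\kappa v^2\qquad(t\ge s'). \tag{11}$$

While $v\le0.1$, the function $W=2\kappa v^2+U_0(\Lambda v/R)^{3/2}$ satisfies $\dot W\ge1.1W+\kappa v^2$ and $W(s')\ge U(s')$. Hence $U\le W$ there. Including the phase $[s_{j-1},s']$, we obtain

$$U\le\min(\kappa v,\ A_\kappa v^2)\qquad\text{when }t\ge s_{j-1}\text{ and }v\le0.1. \tag{12}$$

The bound $U\le A_\kappa v^2$ is immediate when $v\ge0.1$. Also, after $s_{j-1}$, every past value of $v$ is at most $5v(t)$. Therefore (8) gives

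$$|b_j|\le A_\kappa\Lambda^{-1}\max(v,1/\Lambda)\quad\text{at all times}. \tag{13}$$

**The second bound in (H2) is strict.**

Finally, use (9) before $s''$ and (10) after it. Since $v\ge0.1$ after $a_{j-1}$,

$$\dot u_j\ge\kappa/200\quad\text{on }[a_{j-1},t_j]. \tag{14}$$

### C.5 The gates open one at a time

By (H4) and (12), $|u_j|\le0.1\kappa$ until $a_{j-1}$. By (11), $|u_j|\le A\kappa\le0.1$ for six further units of time. A regular gate passes from $0.1$ to $0.9$ in less than five units. Consequently, $|u_j|\le0.1$ until $t_{j-1}+1$, and $t_j\ge t_{j-1}+1$.

Fix $t$ and let $i$ be the first index with $t<t_i$. Put $i=G+1$ if there is none.

**Unfinished gates.** We have $|u_i|\le0.9$ and $|u_{i+1}|\le0.1$, for those of these indices that are at most $G$. For larger indices, (12) gives $|u_j|\le\kappa|u_{j-1}|$ as long as $s_{j-1}\le t$. The remaining tail is bounded by (H4). With (13), we get

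$$\|u_{\ge i}\|\le1,\qquad \|b_{\ge i}\|\le A_\kappa/\Lambda.$$

**Finished gates.** For $j<i$, after time $t_j$,

$$\tfrac d{dt}|u_j-1|\le-0.9\,|u_j-1|+|\dot u_j-u_j(1-u_j)|,$$

$$\tfrac d{dt}|b_j|\le-0.4\Lambda|b_j|+|u_j(1-u_j)|+|\omega_j|.$$

Integrate each inequality from $t_j$. The initial terms have geometrically summable squares, because the times $t_j$ are at least one unit apart. Minkowski's inequality, (5) and (13) then give

$$\|(u_j-1)_{j<i}\|\le0.2,\qquad\|b_{<i}\|\le A_\kappa/\Lambda. \tag{15}$$

**Thus (H1) and the first bound in (H2) are strict.**

### C.6 The waiting gates are stabilized

The matrix $\varphi(u_j)$ is nonzero only during $(a_{j-1},a_j)$. So on that interval $\sum_l\varphi(u_l)=\varphi(u_j)$.

Consider the part of the interval on which $u_j\in[\kappa/\theta,\theta]$. There $\varphi(u_j)=M(\log u_j)$, and (10) gives

$$\Big|\frac d{dt}\log u_j-1\Big|\le\theta+16\theta+A\kappa\le18\theta.$$

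Lemma 1 therefore applies on this part. When completed, it lasts at least $\ell_\kappa=\frac12\log(\theta^2/\kappa)$. By (14) and regularity, the rest of the interval lasts at most $400/\theta+2\log(1/\theta)$, which does not depend on $\kappa$.

Let $\Psi$ be the propagator of $\dot X=\mathcal B[\sum_l\varphi(u_l)]X$. An interval $[t',t]\subset[0,a_G]$ overlaps at most $2+(t-t')/\ell_\kappa$ of the intervals $(a_{j-1},a_j)$. Since $|\varphi|\le\max|M|$, for small $\kappa$ we get

$$\|\Psi(t,t')\|\le A^{2+(t-t')/\ell_\kappa}e^{-\lambda(t-t')}\le A^2e^{-\lambda(t-t')/2}. \tag{16}$$

For $j=1$, (H4) concerns only time zero. Fix $j\ge2$ and $t\le s_{j-1}$. For $l\ge j$, write

$$\dot X_l=\mathcal B\Big[\sum_i\varphi(u_i)\Big]X_l+n_l.$$

The remainder $n_l$ consists of the following terms.

- The terms $(Z-\sum_i\varphi(u_i))b_l$, $\Lambda u_{l-1}b_l$ and $\kappa(2u_lu_{l+1}-3u_l^2)$ are each at most $A\kappa|X_l|$.
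- The reaction $\varrho_l$ is controlled by (6).
- The input $\kappa u_{j-1}^2$ is at most $\kappa^3\Lambda^{-2}$.
- The other quadratic terms and the errors have total norm at most $A\Lambda^{-3}$.

By (H4), $\|n_{\ge j}\|\le A\kappa\Lambda^{-2}$. Variation of constants and (16) give $\|X_{\ge j}\|\le A\kappa\Lambda^{-2}<\Lambda^{-2}$. **Thus (H4) is strict.**

### C.7 Proof of Proposition 1

The four bounds now hold on all of $[0,T]$, and (H1)–(H3) give (a).

The intervals in (14) cover the time before $t_G$. Hence this time is at most $A_\kappa G$. Throughout it, by continuity, $\|\nabla P(z(t))\|\ge\kappa/200-\delta_0>\delta_0$. Either condition in (b) therefore implies $t\ge t_G$, and (15) concludes the proof. ∎

## D Proof of the Lower Bound

From now on the parameters of Proposition 1 are fixed, and $A$ may depend on them. Let $\alpha=\alpha(r)\le1/4$ be a small constant, and let $\beta$ be a small absolute constant. Both are chosen below. Define $\gamma$, $G$ and $K$ by

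$$\varepsilon=\alpha\beta\gamma^2,\qquad G=\lfloor\beta\gamma^{-3}\rfloor,\qquad K=\lfloor\beta\gamma^{-1/2}\rfloor .$$

For small $\varepsilon$ we have $GK\asymp\varepsilon^{-7/4}$. It suffices to construct $F$: for a known smooth $f$, take $g=F-f$.

### D.1 The analytic objective

Replace each $u_j$ by a vector $\xi_j\in\mathbb R^{3K}$, and set

$$u_j=\frac1{\sqrt{3K}}\sum_{l=1}^{3K}\xi_{j,l},\qquad p_j=\frac3{\sqrt{3K}}\sum_{l\le K}\xi_{j,l},\qquad q_j=\frac3{\sqrt{3K}}\sum_{l>2K}\xi_{j,l}.$$

Let $\mathbb R^{d_0}$ be the space of pairs $(\xi,w)$, so that $d_0\asymp GK$. Let $\mathcal T$ be the subspace on which every $\xi_j$ is constant. It is isometric to the space of pairs $(u,w)$, and on it $p=q=u$. We regard the fronts as points of $\mathcal T$.

With $q_0=1$, define

$$\hat P(\xi,w)=P(q,w)+\kappa\sum_{j=1}^G(q_{j-1}^2-q_j^2)(q_j-p_j).$$

Then $\hat P=P$ on $\mathcal T$. The added sum replaces the monomial $q_{j-1}^2q_j$ by $q_{j-1}^2p_j$. At a front, its gradient is nonzero in at most one gate.

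Write $|x|_*=\|p\|_4+\|q\|_4+\|w\|_2$, which is at most $A\|x\|$. Apart from the terms containing $Z$, each monomial of $\hat P$ involves one gate or two adjacent gates. The cubic terms containing $Z$ are entries of $Z$ times bounded quadratic forms in $w$. Hence, also at complex points,

$$\|\nabla\hat P\|\le A\big(1+\|(p,q,w)\|_2+|\cdot|_*^2\big),\qquad \|\nabla^2\hat P\|\le A\big(1+\|(p,q)\|_\infty+\|w\|_2\big). \tag{17}$$

At a front, $\|\nabla\hat P\|\le A$ and $|\hat P|\le AG$. Let $\mathcal K$ be the set of points within $A_1+1$ of a front. By the Hessian bound in (17), on the unit neighborhood of $\mathcal K$,

$$\|\nabla\hat P\|+\|\nabla^2\hat P\|\le A,\qquad|\hat P|\le AG. \tag{18}$$

Let $\mathsf L$ act as the path Laplacian on each $\xi_j$ and as zero on $w$. Its kernel is $\mathcal T$. Define

$$E(x)=\gamma^3\hat P(x/\gamma),\qquad N(x)=\Big(\sum_jp_j^4+\sum_jq_j^4+(w^Tw)^2\Big)^2,$$

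$$F_0(x)=\alpha\Big[\tfrac12x^T\mathsf Lx+\sin\big(E(x)\big)\,e^{-N(x)}\Big]. \tag{19}$$

The function $F_0$ is entire, $F_0(0)=0$, and $F_0\ge-\alpha$.

We now bound its derivatives. Since $\|p\|_2\le G^{1/4}\|p\|_4$, likewise for $q$, and $\gamma G^{1/4}\le1$, (17) gives $\|\nabla E\|\le A(1+|\cdot|_*^2)$. So for real $x,y$ with $\|y\|\le r$,

$$|\operatorname{Im}E(x+iy)|\le A_r(1+|x|_*^2),$$

where $A_r$ depends only on $r$. Hölder's inequality gives

$$\operatorname{Re}N(x+iy)\ge|x|_*^8/A-A_r(1+|x|_*)^7 .$$

Because $|\sin E|\le e^{|\operatorname{Im}E|}$, the function $\sin(E)e^{-N}$ is bounded on this tube by a constant $A_r'$ depending only on $r$. By Cauchy's estimate along lines and Banach's theorem, its $k$-th derivative has norm at most $A_r'\,k!\,r^{-k}$.

Choose $\alpha$ with $\alpha(A_r'+2r^2)\le1$. Then $F_0$ satisfies Assumptions 2 and 3.

### D.2 Every run reaches the same image

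Let $(x^k)$ be an $\varepsilon$-run for $F_0$. Put $z^k=x^k/\gamma$ and $h=\alpha\gamma$.

Suppose that $z^k\in\mathcal K$. By (18), $|E(x^k)|\le A\beta$. The expression inside the square in $N(x^k)$ is at most $AG\gamma^4\le A\gamma$. Hence

$$N(x^k)\le A\gamma^2,\qquad \|\nabla N(x^k)\|\le A\gamma\cdot\gamma^3\sqrt G\le A\gamma^{5/2}.$$

For $\gamma\le\beta^2$, it follows that

$$\big\|\nabla F_0(x^k)-\alpha\mathsf Lx^k-\alpha\gamma^2\nabla\hat P(z^k)\big\|\le A\beta\,\alpha\gamma^2. \tag{20}$$

Including the error $e^k$, we obtain

$$z^{k+1}=(I-\alpha\mathsf L)z^k-h\big(\nabla\hat P(z^k)+\nu^k\big),\qquad\|\nu^k\|\le A\beta. \tag{21}$$

We prove by induction that all $z^k$ lie in $\mathcal K$. Decompose $z^k=\bar z^k+z^k_\perp$ along $\mathcal T$ and its orthogonal complement, and assume that $z^0,\dots,z^k\in\mathcal K$.

The spectral gap of $\mathsf L$ is at least $4/(9K^2)$. By (18) and (21),

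$$\|z_\perp^l\|\le A\gamma K^2\le A\beta^2\le1\qquad(l\le k+1).$$

Now project (21) onto $\mathcal T$, and use (18) together with $\hat P=P$ on $\mathcal T$. This gives

$$\big\|(\bar z^{l+1}-\bar z^l)/h+\nabla P(\bar z^l)\big\|\le A\beta\qquad(l\le k).$$

Interpolate the points $\bar z^l$ linearly at the times $lh$. The resulting curve satisfies $\|\dot z+\nabla P(z)\|\le A(\beta+h)\le\delta_0$ if $\beta$ is small enough. By Proposition 1(a), $\bar z^{k+1}$ is within $A_1$ of a front. Thus $z^{k+1}\in\mathcal K$, which completes the induction.

If $\|\nabla F_0(x^k)\|\le\varepsilon$, projecting (20) onto $\mathcal T$ gives $\|\nabla P(\bar z^k)\|\le A\beta\le\delta_0$. If $k\ge C\varepsilon^{-2}$ with $C$ large, then $kh\ge A_1G$. In either case, Proposition 1(b) yields

$$\|x^k-\gamma z_G\|\le(A_1+1)\gamma. \tag{22}$$

Finally, $\|\gamma z_G\|=\gamma\sqrt G\asymp\varepsilon^{-1/4}$.

### D.3 Proof of Theorem 1

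**The chain property.** Order the coordinates in groups, gate by gate. Gate $j$ contributes $K+2$ groups, in this order:

1. the first $K$ coordinates of $\xi_j$, as one group;
2. the $K$ middle coordinates of $\xi_j$, one at a time;
3. the last $K$ coordinates of $\xi_j$, together with $b_j$ and $y_j$.

Put $Z$ in the very first group.

We claim that if $x$ is supported on the groups before group $m$, then $\nabla F_0(x)$ is supported on the groups up to $m$. Suppose that group $m$ belongs to gate $j$. Then $q_j$, $b_j$, $y_j$ and all later gates vanish at $x$.

The Laplacian extends the support by at most one coordinate. In $\hat P$, every monomial containing one of these vanishing variables has degree at least two in them, because $q_{j-1}^2q_j$ has been removed. The same is true of $N$. The corresponding partial derivatives therefore vanish. The derivative through $p_j$ lies in the first group of gate $j$. This proves the claim.

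**Hiding the coordinates.** For $V\in\mathbb R^{d\times d_0}$ with orthonormal columns, set

$$F(x)=F_0(V^Tx)+\tfrac\alpha2\|x-VV^Tx\|^2,\qquad x^\star=\gamma Vz_G.$$

This objective satisfies Assumptions 1–3. For any $\varepsilon$-run of $F$, the sequence $V^Tx^k$ is an $\varepsilon$-run of $F_0$, and the orthogonal component has norm at most $\varepsilon/\alpha$. Also $\|\nabla F_0(V^Tx)\|\le\|\nabla F(x)\|$. Thus (22) proves (i).

For the $m$-th query $x$, let $\tilde x$ be $V^Tx$ with the groups $m,m+1,\dots$ set to zero. Define the *censored answer*

$$V\nabla F_0(\tilde x)+\alpha(x-V\tilde x),\qquad\text{with value }F_0(\tilde x)+\tfrac\alpha2\|x-V\tilde x\|^2 .$$

By the chain property, it involves only the columns of $V$ in groups up to $m$. It is exact when $\tilde x=V^Tx$. In general, its gradient error is at most $2\|V^Tx-\tilde x\|$.

**Deterministic methods.** Give the method $n=\lfloor GK/8\rfloor$ queries, treat its output as query $n+1$, and take $d=d_0+n+1$.

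After query $m\le n$, choose the columns of group $m$ orthogonal to the earlier columns and to all queries so far. After the output, choose all remaining columns in the same way. Every censored answer is then exact.

The output is orthogonal to all columns of at least $7G/8-1\ge0.64G$ gates. The component of $x^\star$ in these gates has norm at least $0.8\|x^\star\|$. This proves (ii).

**Randomized methods.** We may assume $\zeta\le0.01$. Draw $V$ uniformly, and run the method on censored gradients. Query $m$ then depends only on the random seed and on the columns in groups before $m$.

Conditionally on these, each remaining column is uniform on the unit sphere of a subspace of dimension at least $d-d_0$. Hence

$$\mathbb E\,\|V^Tx-\tilde x\|^2\le\frac{d_0}{d-d_0}\|x\|^2 .$$

Take $d$ large. By Markov's inequality and a union bound, with probability at least $0.9$, all queries and the output satisfy $\|V^Tx-\tilde x\|\le\zeta\|x\|/2$. By averaging, this holds with probability at least $0.9$ for some fixed $V$.

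Let the oracle give the censored answer whenever it is admissible, and the exact answer otherwise. On the event above, all answers are censored. If $\|\hat x\|\ge2\|x^\star\|$, then (ii) is immediate. Otherwise, $\hat x$ has norm at most $0.01\|x^\star\|$ in the hidden gates, and (ii) follows as before. ∎

## E Proof of the Upper Bound

We may assume that $\varepsilon$ is small, since RED itself suffices otherwise. Put

$$B=\frac{\sqrt\varepsilon}{20},\qquad m=\lceil\varepsilon^{-1/2}\rceil,\qquad \ell=\log\frac1\varepsilon,\qquad K=\lceil6\sqrt{m\ell}\,\rceil,\qquad\sigma=\frac\varepsilon{100}.$$

The notation of this section is independent of Appendices C and D.

**Lemma 2.** *Starting from any point $x$, $\mathcal O(K\ell)$ calls suffice to compute at most $m$ steps of (1), with errors at most $\varepsilon/8$, such that either there are exactly $m$ steps or the last point is at distance at least $B$ from $x$.*

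*Proof.* Let $v=-\nabla F(x)$ and $J=I-\nabla^2F(x)$, so that $0\preceq J\preceq2I$. If $\|v\|\ge B$, take one exact step. Assume from now on that $\|v\|<B$.

**A reduced model.** One finite difference computes a product with $J$ to any prescribed accuracy. Given $u$ with $\|u\|\le1$, let $W$ be the span of $u$, $v$, and approximations of $J^lu$ and $J^lv$ for $l\le K+1$. Let $\Pi$ be the orthogonal projection onto $W$. Compute a symmetric approximation $\hat J$ of $\Pi J|_W$. This takes $\mathcal O(K)$ calls.

For any prescribed $\tau>0$, sufficiently accurate differences ensure

$$\|\hat J-\Pi J|_W\|\le\tau,\qquad\|(J-\hat J)\hat J^la\|\le\tau\quad(a\in\{u,v\},\ l\le K). \tag{23}$$

To see this, use the identity

$$\hat J^{l+1}a-J^{l+1}a=(\hat J-\Pi J)\hat J^la+\Pi J(\hat J^la-J^la)-(I-\Pi)J^{l+1}a.$$

By induction, $\hat J^la-J^la$ can be made uniformly as small as desired for $l\le K+1$, and (23) follows. We take $\tau\le1/(2m)$.

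**Detecting negative curvature.** Start with $(\gamma,u)=(1/m,0)$. If $\lambda_{\max}(\hat J)>1+3\gamma$, replace $u$ by a top unit eigenvector of $\hat J$, double $\gamma$, and rebuild the model.

After each replacement, $\langle u,Ju\rangle\ge1+\gamma$, and so $\gamma\le1$. After $\mathcal O(\ell)$ trials we therefore have $\|\hat J\|\le1+3\gamma$.

**The steps.** Let $S=\min(m,\lceil4\ell/\gamma\rceil)$. Compute the two sequences

$$y_0^\pm=\pm\sigma u,\qquad y_{k+1}^\pm=\hat Jy_k^\pm+v.$$

Stop at the first $k\le S$ at which one of them has norm at least $B$, and keep that sequence. If there is no such $k$, keep either sequence up to $S$.

If $S<m$, then $u\ne0$, and Jensen's inequality gives

$$\|y_S^+-y_S^-\|=2\sigma\|\hat J^Su\|\ge2\sigma(1+\gamma/2)^S\ge2B.$$

So the kept sequence either reaches norm $B$ or has $m$ steps. We output $x,\ x+y_1,\ x+y_2,\dots$

**The errors.** Rescale the polynomial approximation of Appendix B to $[-1-3\gamma,1+3\gamma]$. Every power $\hat J^j$ with $j\le S$ is then within

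$$2(1+3\gamma)^Se^{-K^2/(2m)}\le\varepsilon^3$$

of a polynomial of degree at most $K$ in $\hat J$. Each $y_k$ is a sum of at most $m+1$ vectors of the form $\hat J^jv$ or $\pm\sigma\hat J^ju$. By (23), with $\tau$ small enough, $\|(J-\hat J)y_k\|\le\varepsilon/100$.

Before the last index, $\|y_k\|<B$, so the Taylor remainder of $\nabla F$ is at most $B^2/2=\varepsilon/800$. Starting from $x$ instead of $x+y_0$ adds at most $2\sigma$ to the first error. The total is below $\varepsilon/8$. ∎

**Proof of Theorem 2.** Concatenate the pieces given by Lemma 2, starting from $0$. Return the first $x^k$ with $\|x^{k+1}-x^k\|\le\varepsilon/2$. Its gradient has norm at most $5\varepsilon/8$, so it is an $\varepsilon$-reconstruction.

Every earlier step $s$ has $\|s\|>\varepsilon/2$, and therefore changes $F$ by at most

$$-\tfrac12\|s\|^2+\tfrac\varepsilon8\|s\|\le-\tfrac14\|s\|^2 .$$

Using Cauchy–Schwarz for the pieces that reach distance $B$, each completed piece decreases $F$ by at least

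$$\min\Big(\frac{m\varepsilon^2}{16},\ \frac{B^2}{4m}\Big)=\Omega(\varepsilon^{3/2}).$$

There are thus $\mathcal O(\varepsilon^{-3/2})$ pieces. Each uses $\mathcal O(\varepsilon^{-1/4}\ell^{3/2})$ calls, which gives the stated bound. ∎
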